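\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\DeclareMathOperator{\diag}{diag}

\title{Limits of the Nonlinear Separation Principle: Recurrent Networks That No Output Feedback Makes Contracting Under Unmeasured Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separation principle of Gokhale, Proskurnikov, Kawano and Bullo turns a contracting state feedback and a contracting observer into a globally exponentially stable closed loop. This paper shows that redesigning the controller cannot, in general, strengthen this conclusion to contraction. First, we construct continuous-time ReLU firing-rate networks, one with 24 neurons, whose state-feedback and observer linear matrix inequalities (LMIs) are feasible at every rate below one. Yet under every deterministic causal output feedback, two trajectories diverge exponentially for some common unmeasured input. That input may be unbounded; we also give bounded-input versions for controllers with continuous control signals. Second, for every ReLU firing-rate plant, some time-invariant controller gives a unique equilibrium, locally Lipschitz in unknown constant neuron and sensor biases, if and only if a static output gain satisfies a P-matrix condition. A related obstruction holds without disturbances, for contraction in any norm under locally Lipschitz time-invariant state-space controllers. Finally, our networks are indexed by digraphs. At large synaptic gain, contraction under unmeasured inputs is achievable exactly when the digraph has an acyclic two-coloring. Deciding this is NP-hard, even when solutions of both LMIs are given.
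\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A contracting system forgets its initial state whatever input drives it. Under a constant input it has one equilibrium, which moves in a Lipschitz way with that input~\cite{Bullo}. These properties make contraction a natural design goal for plants modeled by recurrent neural networks, whose biases and external drives are rarely known exactly.

Gokhale, Proskurnikov, Kawano and Bullo~\cite{GPKB} consider two routes to output feedback for such plants. The first interconnects the plant with another firing-rate network and certifies the whole loop by their contraction LMI. They show that this succeeds only if a static output gain already does~\cite[Thm.~20]{GPKB}. The second designs a contracting state feedback and a contracting observer by two independent LMIs. Their separation principle~\cite[Thm.~3]{GPKB} then gives global exponential stability, and a bounded error under model mismatch~\cite[Cor.~8]{GPKB}. It does not give contraction.

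This leaves a gap between hypothesis and conclusion. The observer-based controller is only one way to use the two designs. Do the same hypotheses guarantee that \emph{some} controller, perhaps nonlinear, adaptive or time-varying, makes the loop contracting? We show that they do not.

\paragraph{Relevant Literature}
Nonlinear separation principles with stability of an equilibrium or of a target trajectory as their conclusion appear in~\cite{Vid,MS,Zakwan,GPKB}. The closest negative result known to us is due to Barbara, Wang, Megretski and Manchester~\cite[Ex.~1]{Barbara}. They exhibit one observer-based controller, built from contracting components, that loses contraction under a disturbance, and they prove a weaker ``tube'' property in its place. Their plant is contracting under the zero controller, so the example limits one architecture. Our lower bound holds for all deterministic causal controllers.

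In linear theory, observer-based designs can lose the margins of state feedback~\cite{Doyle}, and some plants have no stable stabilizing controller~\cite{YBL}. The latter phenomenon underlies our two-neuron example. Simultaneous stabilization by a static output gain is NP-hard~\cite{TO}, and so, by recent results, is static output stabilization of a single linear plant~\cite{Ahmadi,Lofberg}. For a single linear plant, the separation principle removes this difficulty once dynamic controllers are allowed. For our plants it persists.

We borrow several ideas. Tracking the states consistent with the measurements is the set-membership viewpoint~\cite{BR}. An adversary that defeats every feedback law is used, for a different problem, in~\cite{XG}. The link between cycles of large matrix entries and real diagonal perturbations is due to Rump~\cite{Rump}.

\paragraph{Contributions}
All results concern continuous-time firing-rate networks. To a loop-free digraph with $N$ vertices and no sources, and a gain $g$, we associate a plant for which both LMIs of~\cite{GPKB} are feasible at every rate below one (Proposition~\ref{prop:family}).

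First, suppose that the activation is the ReLU and that the digraph has no acyclic two-coloring. Then under every deterministic causal controller, two trajectories with the same unmeasured input separate at exponential rate at least $g/(400N)-1$ (Theorem~\ref{thm:causal}). The input may be unbounded. If the controller outputs zero on the zero measurement, the input is purely inhibitory. For controllers with continuous control signals, we derive local versions with arbitrarily small inputs and with any non-affine monotone non-expansive activation (Corollaries~\ref{cor:small} and~\ref{cor:general}).

Second, we show that a static-feedback obstruction exists independently of any certificate and of the network structure of the controller. For an arbitrary ReLU plant $(W,B,C)$, a unique equilibrium that is locally Lipschitz in constant neuron and sensor biases is achievable if and only if $I-W-BFC$ is a P-matrix for some $F$ (Theorem~\ref{thm:bias}). After $n$ hidden neurons are added, the same condition is necessary for contraction in a norm, with an exact model and a locally Lipschitz time-invariant state-space controller (Theorem~\ref{thm:exact}). In that setting we find the optimal rate for symmetric weights with one collocated input and output (Corollary~\ref{cor:symmetric}).

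Finally, for the ReLU digraph plants at large gain, each of these properties is achievable exactly when the digraph has an acyclic two-coloring (Theorem~\ref{thm:dichotomy}). Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test added to the two LMIs characterizes contraction by output feedback (Corollary~\ref{cor:np}).

Section~\ref{sec:background} collects preliminaries and Section~\ref{sec:family} introduces the plants. Sections~\ref{sec:causal}, \ref{sec:static} and~\ref{sec:design} contain the three contributions in order.

\section{Background}\label{sec:background}

\paragraph*{Notation}
We write $\one$ for the all-ones vector and $\mcD$ for the set of diagonal matrices with diagonal entries in $[0,1]$. For $Q\succ0$, the symbol $\norm{\cdot}{Q}$ denotes the norm $\sqrt{x^\top Qx}$ and the matrix norm it induces. A square matrix is \emph{feedforward} if some ordering of its indices makes it strictly lower triangular.

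\subsection{Firing-rate networks and contraction}
The plant is the firing-rate neural network (FRNN)
\begin{equation}\label{eq:plant}
\dot x=-x+\Psi(Wx+Bu+w),\qquad y=Cx+\eta,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $y\in\R^r$. The inputs $w$ and $\eta$ are not available to the controller. The map $\Psi$ applies a nondecreasing, $1$-Lipschitz function $\psi$ to each coordinate; such activations are called MONE in~\cite{GPKB}. The ReLU is $\psi(z)=\max(z,0)$. For a static output gain $F$ we put $W_F=W+BFC$.

A system is \emph{contracting} with rate $c>0$ in a norm if any two solutions satisfy $\|x(t)-\tilde x(t)\|\le\e^{-ct}\|x(0)-\tilde x(0)\|$. For a locally Lipschitz autonomous vector field, this implies $\mu(J)\le-c$ for the Jacobian $J$ at every point of differentiability. Here $\mu$ is the logarithmic norm, a convex function that bounds the real parts of the eigenvalues from above~\cite{Bullo}.

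Following~\cite{GPKB}, $W$ is \emph{S-contracting} with rate $c$ if
\begin{equation}\label{eq:lmi}
\begin{bmatrix}-2(1-c)P&P+W^\top Q\\P+QW&-2Q\end{bmatrix}\preceq0
\end{equation}
for some $P\succ0$ and diagonal $Q\succ0$. The FRNN is then contracting with rate $c$ in $\norm{\cdot}{P}$, for every MONE activation and every input. The two design LMIs of~\cite{GPKB} ask for $K$ and $L$ such that $W+BK$ and $W-LC$ are S-contracting. When they are feasible and $w$, $\eta$ vanish, the controller
\begin{equation}\label{eq:observer}
\dot{\hat x}=-\hat x+\Psi\bigl(W\hat x+Bu+L(y-C\hat x)\bigr),\quad u=K\hat x,
\end{equation}
makes the loop globally exponentially stable~\cite[Thm.~3]{GPKB}.

\begin{lemma}[Feedforward weights]\label{lem:ff}
If $\norm{W}{Q}\le\gamma$ for a diagonal $Q\succ0$ and $\gamma\in(0,1)$, then $W$ is S-contracting with rate $1-\gamma$. A feedforward matrix is S-contracting with every rate $c\in(0,1)$.
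\end{lemma}
\begin{proof}
For $P=\gamma Q$, a Schur complement turns~\eqref{eq:lmi} into $\norm{\gamma I+W}{Q}\le2\gamma$. If $W$ is strictly lower triangular and $Q=\diag(\varepsilon,\dots,\varepsilon^n)$, then $\norm{W}{Q}\to0$ as $\varepsilon\to0$.
\end{proof}

\subsection{P-matrices}
A \emph{P-matrix} is a square matrix whose principal minors are all positive. The next fact is standard.

\begin{lemma}[Determinant test]\label{lem:det}
Let $\sigma>0$ and $M\in\R^{n\times n}$. Then $\sigma I-M$ is a P-matrix if and only if $\sigma I-DM$ is nonsingular for all $D\in\mcD$.
\end{lemma}
\begin{proof}
The function $\det(\sigma I-DM)$ is affine in each entry of $D$ and positive at $D=0$. It therefore has no zero on $\mcD$ exactly when it is positive at every vertex. At the vertex with support $S$ it equals $\sigma^{n-|S|}\det(\sigma I-M)_{SS}$.
\end{proof}

\section{A Family of Networks Indexed by Digraphs}\label{sec:family}

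Throughout, $G=(V,E)$ is a digraph with $N$ vertices and no loops, in which every vertex has an incoming arc. We write $e=(j,i)$ for an arc from $j$ to $i$, and $E_i$ for the set of arcs entering $i$. An \emph{acyclic two-coloring} colors the vertices red and blue so that no directed cycle is monochromatic. A pair of opposite arcs counts as a cycle.

\begin{defn}[The plant $\Sigma(G,g)$]
Let $g>0$. Each arc $e=(j,i)$ carries one control $u_e$ and four neurons $p_e^\pm$, $q_e^\pm$. Each vertex carries one output. The matrices $(W,B,C)$ are those for which~\eqref{eq:plant}, with $w=0$ and $\eta=0$, reads
\begin{equation}\label{eq:family}
\begin{aligned}
\dot p_e^\pm&=-p_e^\pm+\psi(\pm g u_e),\\
\dot q_e^\pm&=-q_e^\pm+\psi\bigl(\pm g(q_j+u_e)\bigr),\\
y_i&=p_i+q_i,
\end{aligned}
\end{equation}
where $p_i=\sum_{e\in E_i}(p_e^++p_e^-)$ and $q_i=\sum_{e\in E_i}(q_e^++q_e^-)$.
\end{defn}

The control $u_e$ can cancel the signal on the arc $e$. In doing so it excites the $p$-neurons, which enter the measurement of $q_i$.

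\begin{pro}[Separate and joint designs]\label{prop:family}
For every $G$ and $g>0$, the following hold.
\begin{enumerate}
\item\label{it:separate} There are $K$ and $L$ such that $W+BK$ and $W-LC$ are feedforward. Both design LMIs are thus feasible at every rate $c\in(0,1)$.
\item\label{it:joint} If $G$ has an acyclic two-coloring, then $W_F$ is feedforward for some $F$.
\end{enumerate}
\end{pro}
\begin{proof}
For~\ref{it:separate}, take $u_e=-q_j$ on each arc $e=(j,i)$. The $q$-neurons then receive no input, and the $p$-neurons receive input only from $q$-neurons. Let $L$ add $\pm g(y_j-\hat p_j-\hat q_j)$ to the argument of $\hat q_e^\pm$, which becomes $\pm g(y_j-\hat p_j+u_e)$. In $W-LC$ the $p$-neurons then receive no input, and the $q$-neurons receive input only from $p$-neurons. Lemma~\ref{lem:ff} applies to both matrices.

For~\ref{it:joint}, set $u_e=-y_j$ if $j$ is red and $i$ is blue, and $u_e=0$ otherwise. On a red-to-blue arc the argument of $q_e^\pm$ becomes $\mp gp_j$. Assign each neuron to the vertex that its arc enters. List the $p$-neurons of red vertices first, then the $q$-neurons of blue vertices in a topological order, then the $q$-neurons of red vertices in a topological order, and last the $p$-neurons of blue vertices. Every neuron receives input only from earlier ones.
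\end{proof}

The digraph on three vertices with all six arcs has no acyclic two-coloring. Its plant has 24 neurons, six controls and three outputs.

\begin{remark}[Mismatch of multipliers]
The two designs in~\ref{it:separate} order the neurons in opposite ways, so Lemma~\ref{lem:ff} certifies them with different matrices $Q$. Suppose instead that a single diagonal $Q$ gave $\norm{W+BK}{Q}\le\gamma$ and $\norm{W-LC}{Q}\le\gamma$, with $\gamma<1$. Parrott's theorem~\cite{Parrott} would then give $F$ with $\norm{W_F}{Q}\le\gamma$, and hence a contracting loop.
\end{remark}

\section{A Lower Bound for All Causal Controllers}\label{sec:causal}

\begin{defn}[Causal controller]
A \emph{causal controller} is a map $\mcK$ from locally Lipschitz signals $y$ on $[0,\infty)$ to measurable, locally bounded signals $u$, such that $y=\tilde y$ on $[0,t]$ implies $\mcK y=\mcK\tilde y$ almost everywhere on $[0,t]$. Let $w$ be measurable and locally bounded, and let $\eta$ be locally Lipschitz. A \emph{closed-loop trajectory} for $(w,\eta)$ is a locally Lipschitz $x$ that satisfies~\eqref{eq:plant} almost everywhere with $u=\mcK y$.
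\end{defn}

We assume no continuity of $\mcK$, no time invariance and no bound on its memory. Any initial state of the controller is part of $\mcK$, so two closed-loop trajectories start from the same controller state.

\subsection{An adversary for the aggregated dynamics}
The next lemma is the core of the paper. At each vertex the controller faces a choice. A small control lets $q_i$ grow. A large control hides $q_i$ from the measurement, and lets the uncertainty about $q_i$ grow. Along a monochromatic cycle, one of these effects feeds on itself.

\begin{lemma}[Growth against every controller]\label{lem:game}
Suppose that $G$ has no acyclic two-coloring. For every causal controller $\mcK$ and every $\delta>0$, there are locally Lipschitz $p,q\colon[0,\infty)\to\R^N_{\ge0}$ with the following properties. With $y=p+q$ and $u=\mcK y$, for all $i$ and almost all $t$,
\begin{equation}\label{eq:inclusion}
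0\le\dot p_i\le\sum_{e\in E_i}|u_e|,\qquad
0\le\dot q_i\le\sum_{e=(j,i)\in E_i}|q_j+u_e|.
\end{equation}
Moreover, $\norm{y(0)}{1}=\delta$ and $\norm{y(t)}{1}\ge\frac{\delta}{2}\,\e^{t/(400N)}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $T=122$ and $y(0)=(\delta/N)\one$. We construct $y$ on the intervals $[kT,(k+1)T]$ in turn. By causality, $y$ on $[0,t]$ determines $u$ almost everywhere on $[0,t]$. An \emph{explanation} on $[0,t]$ is a Lipschitz function $q$ with $0\le q(0)\le y(0)$ such that $q$ and $p=y-q$ satisfy~\eqref{eq:inclusion} there.

At time $kT$ we maintain a box
\[
\prod_{i\in V}[l_i,\,l_i+d_i],\qquad 0<d_i\le l_i,
\]
each point of which is the endpoint $q(kT)$ of an explanation. Initially $l_i=d_i=\delta/(2N)$. We show that the potential $\Phi=\prod_il_id_i$ can be at least doubled on each interval.

\emph{Step 1: the output.} On $[kT,(k+1)T]$ set
\[
\dot y_i=s_i:=\tfrac12\max_{(j,i)\in E_i}l_j .
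\]
This fixes $u$ on the interval. Call $i$ \emph{exposed} at time $t$ if $\sum_{e\in E_i}|u_e(t)|<s_i$, and \emph{masked} otherwise. The \emph{default velocities} are
\[
(\dot p_i,\dot q_i)=
\begin{cases}(0,s_i)&\text{if $i$ is exposed},\\(s_i,0)&\text{if $i$ is masked}.\end{cases}
\]
They satisfy~\eqref{eq:inclusion} at every state $q\ge l$. This is clear if $i$ is masked. If $i$ is exposed, take $e=(j,i)$ with $l_j=2s_i$; then $|q_j+u_e|\ge2s_i-s_i=s_i$.

Under the default velocities, the whole box is translated by the vector $\sigma(t)$, where $\sigma_i(t)$ is $s_i$ times the time for which $i$ has been exposed since $kT$. Write $\sigma_i=\sigma_i((k+1)T)$.

Color $i$ red if it is exposed for a total time of at least $2$ on the interval, and blue otherwise. By hypothesis, there is a monochromatic cycle.

\emph{Step 2: a red cycle.} The cycle has an arc $(j,i)$ with $l_j\ge l_i$. Then $\sigma_i\ge2s_i\ge l_j\ge l_i$. Take the translated box as the new box. Its widths are unchanged, no lower end has decreased, and $l_i$ has at least doubled.

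\emph{Step 3: a blue cycle.} The cycle has an arc $e=(j,i)$ with $d_j\ge d_i$, and $j\ne i$. Consider the lowest and the highest quarter of the moving interval $[l_j,l_j+d_j]+\sigma_j(t)$. At each time, one of them is at distance at least $d_j/4$ from $-u_e(t)$. Vertex $i$ is masked for a total time of more than $120$. Hence there are one fixed quarter and a set $Z$ of measure $60$ on which $i$ is masked and that quarter has the stated distance.

Start from any point of the box whose $j$th coordinate lies in this quarter, and choose any $\beta\in[0,d_i/4]$. Use the default velocities, except that
\[
(\dot p_i,\dot q_i)=(s_i-\beta,\ \beta)\quad\text{on }Z.
\]
Coordinate $j$ follows its default motion, so on $Z$ we have $\beta\le d_j/4\le|q_j+u_e|$. Also $\beta\le l_j/4\le s_i$, and $i$ is masked on $Z$. Thus~\eqref{eq:inclusion} holds at vertex $i$ on $Z$. All default velocities remain admissible because $q\ge l$ throughout.

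The starting coordinates and $\beta$ are chosen independently, so the endpoints fill a box. Its $j$th side has width $d_j/4$. Its $i$th side has width $d_i+60\,d_i/4=16d_i$ and lower end $l_i+\sigma_i$. Keep only the upper half of the $i$th side, which has width $8d_i$ and lower end at least $8d_i$. In the new box, every width is at most the corresponding lower end, no lower end has decreased, and $d_id_j$ has doubled.

\emph{Step 4: growth.} Every explanation has $p\ge0$. Applied to the top corner of the box, this gives $y_i(kT)\ge l_i+d_i$. By the inequality of arithmetic and geometric means,
\[
\norm{y(kT)}{1}\ge2N\,\Phi^{1/(2N)}\ge\delta\,2^{k/(2N)}.
\]
Since $y$ is nondecreasing and $(\ln2)/(2T)>1/400$, the stated bound holds for all $t$.

\emph{Step 5: one explanation for all time.} The signals $y$ and $u$ are now fixed on $[0,\infty)$. Choose an explanation $q^k$ on each $[0,kT]$. The initial values are bounded and $0\le\dot q^k\le\dot y$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a locally Lipschitz $q$. The inequalities~\eqref{eq:inclusion}, integrated over any bounded interval, pass to the limit. Hence $q$ and $p=y-q$ are nonnegative and satisfy~\eqref{eq:inclusion} almost everywhere.
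\end{proof}

\subsection{Exponential divergence of trajectories}

\begin{thm}[No causal controller restores contraction]\label{thm:causal}
Consider $\Sigma(G,g)$ with the ReLU activation and $\eta=0$. Suppose that $G$ has no acyclic two-coloring and that
\[
\lambda:=\frac{g}{400N}-1>0.
\]
For every causal controller $\mcK$ and every $\delta>0$, there is a locally bounded input $w$ with two closed-loop trajectories, $\tilde x\equiv0$ and $x$, such that
\begin{equation}\label{eq:diverge}
\norm{x(0)}{1}=\delta,\qquad\norm{x(t)}{1}\ge\tfrac{\delta}{2}\,\e^{\lambda t}\quad(t\ge0).
\end{equation}
If $\mcK0=0$, then $w\le0$ and, with $u=\mcK(Cx)$,
\begin{equation}\label{eq:wbound}
\norm{w(t)}{\infty}\le g\bigl(\norm{x(t)}{1}+\norm{u(t)}{\infty}\bigr).
\end{equation}
\end{thm}

\begin{proof}
Replacing $\mcK y$ by $\mcK y-\mcK0$ and $w$ by $w+B\mcK0$ leaves the closed loop unchanged, so assume $\mcK0=0$.

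To a signal $f$ associate the signal $\bar f$ given by $\bar f(gt)=\e^tf(t)$. The map $\bar y\mapsto\overline{\mcK y}$ is a causal controller. Apply Lemma~\ref{lem:game} to it and undo the change of variables. We obtain $p,q\ge0$ and measurable $a_i,b_i$ with values in $[0,1]$ such that, for $y=p+q$ and $u=\mcK y$,
\begin{equation}\label{eq:aggregate}
\begin{aligned}
\dot p_i&=-p_i+a_i\sum_{e\in E_i}g|u_e|,\\
\dot q_i&=-q_i+b_i\sum_{e=(j,i)\in E_i}g|q_j+u_e|.
\end{aligned}
\end{equation}
Furthermore, $\norm{y(0)}{1}=\delta$ and $\norm{y(t)}{1}\ge\frac\delta2\e^{\lambda t}$.

Let $e=(j,i)$. For the neuron $\alpha=p_e^\pm$, put $z_\alpha=\pm gu_e$ and $\theta_\alpha=a_i$. For $\alpha=q_e^\pm$, put $z_\alpha=\pm g(q_j+u_e)$ and $\theta_\alpha=b_i$. Define
\[
w_\alpha=-(1-\theta_\alpha)\,\psi(z_\alpha)\le0,
\]
so that $\psi(z_\alpha+w_\alpha)=\theta_\alpha\psi(z_\alpha)$. Let $x_\alpha$ solve $\dot x_\alpha=-x_\alpha+\theta_\alpha\psi(z_\alpha)$, with nonnegative initial values that sum to $p_i(0)$ and $q_i(0)$ over the $p$-neurons and $q$-neurons of $E_i$, respectively.

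Since $\psi(z)+\psi(-z)=|z|$, these sums solve the same linear equations as $p_i$ and $q_i$ in~\eqref{eq:aggregate}. They therefore equal $p_i$ and $q_i$ at all times. It follows that $Cx=y$ and $Wx+Bu=z$, so $x$ is a closed-loop trajectory for $w$. As $x\ge0$, we have $\norm{x}{1}=\norm{y}{1}$, which gives~\eqref{eq:diverge}. The bound~\eqref{eq:wbound} follows from $|w_\alpha|\le|z_\alpha|$. Finally, $\Psi(w)=0$ and $\mcK0=0$, so $\tilde x\equiv0$ is a closed-loop trajectory for the same $w$.
\end{proof}

\begin{remark}[Comparison with state feedback]
Under the state feedback of Proposition~\ref{prop:family}, the origin is globally exponentially stable for every $w\le0$, at every rate below one. Under any output feedback with $\mcK0=0$, some $w\le0$ drives a trajectory away from the origin at rate $\lambda$, which is unbounded in $g$.
\end{remark}

The input in Theorem~\ref{thm:causal} may grow with the state and the control. Stopping the construction early gives a statement about small inputs.

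\begin{cor}[Arbitrarily small inputs]\label{cor:small}
In Theorem~\ref{thm:causal}, assume that $\mcK0=0$ and that every signal $\mcK y$ is continuous. Let $0<\delta<\varepsilon/g$. Then there is $t_*\le\lambda^{-1}\ln(2\varepsilon/(g\delta))$ such that $\norm{w(t)}{\infty}\le\varepsilon$ for $t<t_*$, and
\[
\norm{x(t_*)}{1}+\norm{u(t_*)}{\infty}\ge\varepsilon/g .
\]
\end{cor}
\begin{proof}
Let $t_*$ be the first time at which the last inequality holds, and use~\eqref{eq:diverge} and~\eqref{eq:wbound}.
\end{proof}

The distance $\varepsilon/g$ does not depend on the initial distance $\delta$. Thus, for these controllers, no incremental stability estimate for $(x,u)$ holds uniformly over inputs of size $\varepsilon$, however small $\varepsilon$ is. A term proportional to the size of the common input, as in the tube estimates of~\cite{Barbara}, is unavoidable. The controller~\eqref{eq:observer} achieves such a term, by the argument of~\cite[Cor.~8]{GPKB}.

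The effect is not caused by the corner of the ReLU.

\begin{cor}[Every non-affine activation]\label{cor:general}
For every non-affine MONE activation there are $\kappa,z_0>0$ with the following property. Suppose that $G$ has no acyclic two-coloring and that $\kappa g>400N$. Let $\mcK$ be a causal controller for $\Sigma(G,g)$ such that $\mcK0$ is bounded and every $\mcK y$ is continuous. Then for every $\delta>0$ there are a time $t_*$, inputs $(w,\eta)$ bounded independently of $\delta$, and two closed-loop trajectories on $[0,t_*]$ for these inputs, with $\norm{x(0)-\tilde x(0)}{1}=\delta$ and
\[
\norm{x(t_*)-\tilde x(t_*)}{1}+\norm{u(t_*)-\tilde u(t_*)}{\infty}\ge z_0/g.
\]
\end{cor}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\begin{remark}[Time variation can matter]
Theorem~\ref{thm:causal} fails for the discrete-time network $x^+=\Psi(Wx+Bu+w)$ with the same matrices. Alternate between $u_e=0$ and $u_e=-y_j$, and compare two trajectories with the same $(w,\eta)$. Their $p$-neurons agree after the first step, their $q$-neurons after the second, and all neurons after the third. In continuous time a neuron forgets only at rate one, and the potential $\Phi$ shows that no such alternation succeeds at large gain.
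\end{remark}

\section{The Static Feedback Obstruction}\label{sec:static}

For time-invariant controllers, no time-varying disturbance is needed. In this section $(W,B,C)$ is arbitrary.

\subsection{Unknown constant biases}
A time-invariant controller affects the closed-loop equilibria only through its \emph{steady-state relation}: the set $\Gamma\subseteq\R^r\times\R^m$ of constant pairs $(y,u)$ for which it has an equilibrium. We allow $\Gamma$ to be any set. An \emph{equilibrium} for a constant bias $(w,\eta)$ is a pair $(x,u)$ with
\[
x=\Psi(Wx+Bu+w),\qquad(Cx+\eta,\,u)\in\Gamma .
\]

\begin{thm}[Unique equilibria require a static gain]\label{thm:bias}
For the plant~\eqref{eq:plant} with the ReLU activation, the following are equivalent.
\begin{enumerate}
\item\label{it:gamma} For some relation $\Gamma$, every constant bias $(w,\eta)$ has exactly one equilibrium, and this equilibrium is a locally Lipschitz function of the bias.
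\item\label{it:P} For some $F$, the matrix $I-W_F$ is a P-matrix.
\end{enumerate}
\end{thm}

\begin{proof}
Assume~\ref{it:P} and let $\Gamma$ be the graph of $F$. With $b=w+BF\eta$, the equation $x=\Psi(W_Fx+b)$ says that $x$ and $(I-W_F)x-b$ are nonnegative and orthogonal. For a P-matrix, this complementarity problem has exactly one solution for every $b$~\cite{STW}. Solutions for $b$ and $\tilde b$ satisfy $(I-DW_F)(x-\tilde x)=D(b-\tilde b)$ for some $D\in\mcD$. Lemma~\ref{lem:det} and compactness of $\mcD$ give the Lipschitz bound.

Assume~\ref{it:gamma}. Take $(y_0,u_0)\in\Gamma$ and fix $w=-Bu_0-\one$. For $\eta=y_0$ the equilibrium is $(0,u_0)$, and the argument of $\Psi$ is $-\one$. By continuity, the argument stays negative for $\eta$ near $y_0$. The equilibrium is then $(0,k(\eta))$ for a Lipschitz function $k$ whose graph lies in $\Gamma$. By Rademacher's theorem, $k$ has a derivative $F$ at some point $y_1$.

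Suppose that $I-W_F$ is not a P-matrix. Lemma~\ref{lem:det} gives $\xi\ne0$ and $D\in\mcD$ with $\xi=Dz$, where $z=W_F\xi$. Put $\zeta_i=(D_{ii}-1)z_i$ if $z_i\ge0$, and $\zeta_i=-D_{ii}z_i$ otherwise. Then $\Psi(\zeta+z)-\Psi(\zeta)=\xi$. For small $\tau>0$ define
\begin{align*}
x&=\tau\Psi(\zeta),&\tilde x&=x+\tau\xi,\\
u&=k(y_1),&\tilde u&=k(y_1+\tau C\xi),\\
w&=\tau\zeta-Wx-Bu,&\tilde w&=\tau(\zeta+z)-W\tilde x-B\tilde u,
\end{align*}
and $\eta=y_1-Cx$. By positive homogeneity of $\Psi$, the pairs $(x,u)$ and $(\tilde x,\tilde u)$ are the equilibria for $(w,\eta)$ and $(\tilde w,\eta)$. Both biases converge to the same point as $\tau\to0$, and
\[
\tilde w-w=B\bigl(\tau FC\xi-(\tilde u-u)\bigr)=o(\tau).
\]
Since $\tilde x-x=\tau\xi$, this contradicts the local Lipschitz property.
\end{proof}

\subsection{Exactly known plants}
In the setting of~\cite[Thm.~3]{GPKB} there is no disturbance and no model error. The unknown state of additional neurons can play the role of the bias. The \emph{augmentation} of~\eqref{eq:plant} is the FRNN with $2n$ neurons
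\begin{equation}\label{eq:augmented}
\begin{gathered}
\dot x=-x+\Psi(Wx+Bu+h),\\
\dot h=-h+\Psi(0),\qquad y=Cx .
\end{gathered}
\end{equation}
The new neurons receive no input. Hence, if $W+BK$, $W-LC$ or $W_F$ is feedforward, so is its counterpart for~\eqref{eq:augmented}. A \emph{state-space controller} is a system $\dot z=f(z,y)$, $u=k(z,y)$ of any finite order, including zero, with $f$ and $k$ locally Lipschitz.

\begin{thm}[Contraction requires a static gain]\label{thm:exact}
Let $\psi$ be a MONE activation whose derivative, where it exists, has infimum $0$ and supremum $1$, such as the ReLU or $\tanh$. Suppose that a state-space controller makes the closed loop of~\eqref{eq:augmented} contracting with rate $c>0$ in some norm. Then $c\le1$, and for every $\sigma>1-c$ there is $F$ such that $\sigma I-W_F$ is a P-matrix.
\end{thm}

\begin{proof}
By Rademacher's theorem, the restriction of $(f,k)$ to $y\in\operatorname{Im}C$ is differentiable at some point $(z,Cx)$. Let $A_c,B_c$ and $C_c,D_c$ be the partial derivatives of $f$ and $k$ there. Choose $h$ so that $\Psi$ is differentiable at $Wx+Bk(z,Cx)+h$, with derivative $D$. In the variables $(x,z,h)$, the closed-loop Jacobian is affine in $D$ and block triangular, with diagonal blocks
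\[
J(D)=\begin{bmatrix}-I+D(W+BD_cC)&DBC_c\\B_cC&A_c\end{bmatrix}
\]
and $-I$. In particular $c\le1$.

As $h$ varies, the matrices $D$ so obtained have closed convex hull $\mcD$. Convexity and continuity of the logarithmic norm imply that, for all $D\in\mcD$, the eigenvalues of $J(D)$ have real part at most $-c$. Taking $D=0$ shows the same for $A_c$.

Let $s=\sigma-1>-c$ and $F=D_c+C_c(sI-A_c)^{-1}B_c$. By the Schur determinant formula,
\[
0\ne\det\bigl(sI-J(D)\bigr)=\det(sI-A_c)\det(\sigma I-DW_F)
\]
for all $D\in\mcD$. Lemma~\ref{lem:det} completes the proof.
\end{proof}

\subsection{Optimal rates for symmetric weights}
For symmetric weights, the optimal open-loop contraction rate is known~\cite{CGDRB}, \cite[Prop.~17]{GPKB}. The next corollary is a closed-loop counterpart.

\begin{cor}[One collocated input and output]\label{cor:symmetric}
Let $W=W^\top$, $n\ge2$ and $B=C^\top=b\in\R^n\setminus\{0\}$. Put
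\[
\nu=\max\{x^\top Wx:\ x^\top x=1,\ b^\top x=0\}.
\]
\begin{enumerate}
\item For the ReLU, the statements of Theorem~\ref{thm:bias} hold if and only if $\nu<1$.
\item Let $\psi$ be as in Theorem~\ref{thm:exact}. A state-space controller can make the closed loop of~\eqref{eq:augmented} contracting in some norm if and only if $\nu<1$. In that case, the supremum of the achievable rates is $1-\max(\nu,0)$, and static gains approach it.
\end{enumerate}
\end{cor}

\begin{proof}
Here $F$ is a scalar, so $\sigma I-W_F$ is symmetric. It is a P-matrix exactly when it is positive definite. By Finsler's lemma, this holds for some $F$ if and only if $\sigma>\nu$. This proves (i) and, with Theorem~\ref{thm:exact}, the necessity and the rate bound in (ii).

Now let $\max(\nu,0)<\sigma<1$ and choose $F$ with $W_F\prec\sigma I$. Then $W_F$ satisfies~\eqref{eq:lmi} with $c=1-\sigma$, $Q=I$ and $P=2\sigma I-W_F$, because the Schur complement is $2\sigma(\sigma I-P)\prec0$. Let $\ell$ be a Lipschitz constant of $\Psi$ from the Euclidean norm to $\norm{\cdot}{P}$. The closed loop of~\eqref{eq:augmented} with $u=Fy$ is contracting with rate $1-\sigma$ in the norm $\norm{x}{P}+(\ell/\sigma)\norm{h}{2}$.
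\end{proof}

\begin{remark}[Two neurons]
Let $W=\diag(0,a)$ and $b=(1,1)^\top$. The gains $K=(0,-a)$ and $L=(0,a)^\top$ make $W+BK$ and $W-LC$ feedforward, so the separation principle applies for every $a$. However, $\nu=a/2$. For $a\ge2$ and the ReLU, no steady-state relation gives a unique equilibrium that is locally Lipschitz in the biases. For the ReLU or $\tanh$, no state-space controller makes the exactly known four-neuron augmentation contracting in a norm.

At unit slopes, the transfer function is $(2s+2-a)/((s+1)(s+1-a))$. The threshold $a=2$ is where it loses the parity interlacing property of~\cite{YBL}.
\end{remark}

\section{Applications to Control Design}\label{sec:design}

We return to the digraph plants and determine when contraction is achievable.

\begin{lemma}[From a P-matrix to a coloring]\label{lem:coloring}
Consider $\Sigma(G,g)$ with $g>4|E|$. If $I-W_F$ is a P-matrix for some $F$, then $G$ has an acyclic two-coloring.
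\end{lemma}
\begin{proof}
See Appendix~\ref{app:coloring}.
\end{proof}

\begin{thm}[Dichotomy at large gain]\label{thm:dichotomy}
For $\Sigma(G,g)$ with the ReLU activation and $g\ge800|E|$, the following are equivalent.
\begin{enumerate}
\item\label{d:color} $G$ has an acyclic two-coloring.
\item\label{d:static} Some $W_F$ is feedforward, and hence S-contracting with every rate $c\in(0,1)$.
\item\label{d:causal} Under some causal controller, any two closed-loop trajectories with the same $(w,\eta)$ stay a bounded distance apart.
\item\label{d:bias} Some steady-state relation gives a unique equilibrium for every constant bias, locally Lipschitz in the bias.
\item\label{d:exact} Some state-space controller makes the closed loop of the augmentation contracting in some norm.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{prop:family} gives \ref{d:color}$\Rightarrow$\ref{d:static}. Under~\ref{d:static}, Lemma~\ref{lem:ff} gives~\ref{d:causal} and~\ref{d:exact}. All principal minors of $I-W_F$ then equal one, so Theorem~\ref{thm:bias} gives~\ref{d:bias}.

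Since $|E|\ge N$, we have $\lambda\ge1$ in Theorem~\ref{thm:causal}, and so \ref{d:causal}$\Rightarrow$\ref{d:color}. By Theorem~\ref{thm:bias}, and by Theorem~\ref{thm:exact} with $\sigma=1$, each of~\ref{d:bias} and~\ref{d:exact} yields a P-matrix $I-W_F$. Lemma~\ref{lem:coloring} then gives~\ref{d:color}.
\end{proof}

\begin{cor}[No efficient coupling condition]\label{cor:np}
Let a ReLU plant~\eqref{eq:plant} be given, together with $K$ and $L$ such that $W+BK$ and $W-LC$ are feedforward. Even for integer data of polynomial magnitude, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item A static output gain makes the loop S-contracting with every rate $c\in(0,1)$.
\item Every causal controller has two closed-loop trajectories, with a common unmeasured input, that diverge at exponential rate at least one.
\end{enumerate}
\end{cor}

\begin{proof}
Deciding whether a loop-free digraph has an acyclic two-coloring is NP-complete~\cite{BFJKM}. Repeatedly deleting vertices with no incoming arc does not change the answer, and if nothing remains the answer is yes. Otherwise, form $\Sigma(G,800|E|)$ with the gains of Proposition~\ref{prop:family}, and apply Theorems~\ref{thm:causal} and~\ref{thm:dichotomy}.
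\end{proof}

\section{Conclusion}
A contracting state feedback and a contracting observer guarantee exponential stability, but they do not guarantee that contraction under unmeasured inputs is achievable by output feedback. For the digraph plants at large gain, either a static gain achieves it or no deterministic causal controller does. For general ReLU plants, a static P-matrix condition decides whether a unique, locally Lipschitz equilibrium is achievable. In this sense, the design of~\cite{GPKB} avoids the static output feedback problem at the cost of closed-loop contraction.

Three questions remain. First, we have not optimized the factor $400N$, and the best dependence of the divergence rate on the digraph is unknown. Second, our adversary knows the controller, so randomized controllers facing an input chosen in advance are not covered. Third, Theorem~\ref{thm:exact} concerns contraction in a norm and says nothing about state-dependent metrics for exactly known plants.

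\appendices
\section{Proof of Corollary~\ref{cor:general}}\label{app:general}
\begin{proof}
A non-affine Lipschitz function has points of differentiability $a<b$ with $2\kappa:=|\psi'(a)-\psi'(b)|>0$. For $\vartheta\in[a,b]$ put $\vartheta'=a+b-\vartheta$ and
\[
H(\vartheta,z)=\psi(\vartheta+z)-\psi(\vartheta)+\psi(\vartheta'-z)-\psi(\vartheta').
\]
As $z\to0$, the values $H(a,z)$ and $H(b,z)$ equal $\pm2\kappa z+o(z)$, with opposite signs. Hence there is $z_0>0$ such that $H(\vartheta,z)=\theta\kappa|z|$ has a solution $\vartheta\in[a,b]$ whenever $|z|\le z_0$ and $\theta\in[0,1]$. The smallest solution is lower semicontinuous in $(z,\theta)$, hence Borel measurable.

Repeat the change of variables in the proof of Theorem~\ref{thm:causal}, with $\kappa g$ in place of $g$, for the controller $y\mapsto v=\mcK y-\mcK0$. We obtain $p,q\ge0$ satisfying~\eqref{eq:aggregate} with $(g,u)$ replaced by $(\kappa g,v)$. The output $y=p+q$ has $\norm{y(0)}{1}=\delta$ and is unbounded. Let $t_*$ be the first time at which $\norm{y}{1}+\norm{v}{\infty}\ge z_0/g$.

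Let $e=(j,i)$. For the pair $p_e^\pm$ take $(z,\theta)=(gv_e,a_i)$, and for the pair $q_e^\pm$ take $(z,\theta)=(g(q_j+v_e),b_i)$. Before $t_*$ we have $|z|\le z_0$. Let $\vartheta$ be the solution selected above. Put $(\zeta_\alpha,z_\alpha)=(\vartheta,z)$ for the $+$ neuron of the pair, and $(\zeta_\alpha,z_\alpha)=(\vartheta',-z)$ for the $-$ neuron. Define
\[
\dot{\tilde x}_\alpha=-\tilde x_\alpha+\psi(\zeta_\alpha),\qquad
\dot x_\alpha=-x_\alpha+\psi(\zeta_\alpha+z_\alpha),
\]
with $\tilde x(0)=0$ and with $x(0)$ as in the proof of Theorem~\ref{thm:causal}. Set
\[
w=\zeta-W\tilde x-B\mcK0,\qquad\eta=-C\tilde x .
\]
These inputs are bounded independently of $\delta$, since $\zeta_\alpha\in[a,b]$.

By the choice of $\vartheta$, the sums of $x-\tilde x$ over the $p$-neurons and $q$-neurons of $E_i$ equal $p_i$ and $q_i$. Hence $\tilde x$ and $x$ are closed-loop trajectories for $(w,\eta)$ on $[0,t_*]$, with measurements $0$ and $y$. Their controls differ by $v$, and $\norm{x-\tilde x}{1}\ge\norm{y}{1}$, with equality at $t=0$. The claim follows from the definition of $t_*$.
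\end{proof}

\section{Proof of Lemma~\ref{lem:coloring}}\label{app:coloring}
\begin{proof}
List the $+$ neurons before the $-$ neurons. Then
\[
W_F=\begin{bmatrix}I\\-I\end{bmatrix}A\begin{bmatrix}I&I\end{bmatrix},
\]
where $A$ has size $2|E|$ and is indexed by symbols $p_e,q_e$. For $e=(j,i)$ and $f\in E_j$, its entries are
\begin{equation}\label{eq:entries}
\begin{gathered}
A(p_e,p_f)=A(p_e,q_f)=A(q_e,p_f)=gF_{ej},\\
A(q_e,q_f)=gF_{ej}+g .
\end{gathered}
\end{equation}
For $D=\diag(D^+,D^-)$ we have $\det(I-DW_F)=\det(I-(D^+-D^-)A)$. By Lemma~\ref{lem:det}, $I-\Delta A$ is nonsingular for every diagonal $\Delta$ with entries in $[-1,1]$. Consequently, no $\xi\ne0$ satisfies $|A\xi|\ge|\xi|$ entrywise.

Call an entry \emph{large} if its modulus exceeds $2|E|$. We claim that the large entries form no cycle, not even of length one; this is a weak form of a cycle bound in~\cite{Rump}. Suppose that they form a cycle on an index set $S$. Let the coordinates of $\xi$ be independent and uniform in $[-1,1]$ on $S$, and zero elsewhere. Each row $\alpha\in S$ has a large entry in a column of $S$. Conditioning on the other coordinates gives
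\[
\Pr\bigl(|(A\xi)_\alpha|<1\bigr)<\frac{1}{2|E|}.
\]
By the union bound, some such $\xi$ has $|(A\xi)_\alpha|\ge1$ for all $\alpha\in S$. Then $\xi\ne0$ and $|A\xi|\ge|\xi|$, a contradiction.

We can therefore number the indices by a bijection $\pi$ so that $\pi(\beta)<\pi(\alpha)$ whenever $A(\alpha,\beta)$ is large. Put
\[
\pi_i^p=\max_{e\in E_i}\pi(p_e),\qquad\pi_i^q=\max_{e\in E_i}\pi(q_e).
\]
Color $i$ red if $\pi_i^p<\pi_i^q$, and blue otherwise.

Let $e=(j,i)$ be an arc with $\pi_j^q\ge\pi_i^q$, and let $f\in E_j$ attain $\pi_j^q$. Then $A(q_e,q_f)$ is not large. Since $g>4|E|$, \eqref{eq:entries} shows that $gF_{ej}$ is large. So $A(p_e,q_f)$ is large, as is $A(q_e,p_{f'})$ for every $f'\in E_j$. Hence
\[
\pi_j^p<\pi(q_e)\le\pi_i^q\le\pi_j^q<\pi(p_e)\le\pi_i^p,
\]
so $j$ is red and $i$ is blue. Along every monochromatic arc, $\pi^q$ therefore increases strictly, and no cycle is monochromatic.
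\end{proof}

\end{document}
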